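# A Staircase Law for Configuring Solver Schedules Under a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm configuration procedures with runtime guarantees search for the best single configuration of a solver. A schedule that divides time among several configurations can be far better, but it must be learned from runs that themselves cost time. We determine the worst-case trade-off between this cost and the probability that the learned schedule meets a deadline $\theta$.

Suppose there are $n$ configurations and no run finishes in less than $\theta/\Lambda$. With solver time $O(n\theta\Lambda^\eta\log n)$, for fixed $\eta>0$, the best fraction of the optimal success probability that can be guaranteed is exactly
$$1-(1-1/L)^L,\qquad L=\lceil 1/\eta\rceil,$$
up to arbitrarily small slack in the probability and the deadline. The guarantee thus jumps at $\eta=1,\frac12,\frac13,\dots$ and is constant in between. Our procedure works for every $n$ and every bounded monotone utility that vanishes after the deadline. The matching lower bound is unconditional and uses instances with $n\ge\Lambda^3$. We count only time spent running the solver. For mean runtime capped at $\theta$, with arbitrarily small additive slack, we determine the best ratio to within 4% at every $\eta>0$.

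## 1 Introduction

Automated configuration tunes a solver by experiment, and the experiments dominate its cost. Structured Procrastination (Kleinberg et al., 2017) and Structured Procrastination with Confidence (Kleinberg et al., 2019) made this cost the object of analysis. They charge each run for the time it takes, and they use caps to avoid paying for hopeless runs. They find a nearly optimal configuration in time that is close to the best possible in the worst case.

The best configuration, however, can be a weak benchmark. When different configurations solve different inputs, one should divide the available time among them. The strongest benchmark for a black-box user is the best such *schedule*. This paper asks how closely that benchmark can be approached for each amount of solver time.

The difficulty is that a schedule may mix runs of very different lengths. Suppose it consists of one long run and a thousand short ones. Choosing the long run alone takes a few expensive tests of each candidate. Choosing the short runs alone takes many cheap tests. Choosing them so that they complement each other seems to take many expensive tests. We show exactly how much is lost by not paying for those.

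### 1.1 Learning Schedules

Given a complete table of runtimes, greedy methods attain ratio $1-1/e$ for the number of inputs solved by a deadline (Khuller et al., 1999) and ratio $4$ for mean runtime (Streeter et al., 2007). Improving either ratio is NP-hard (Feige, 1998; Feige et al., 2004). Streeter and Golovin (2008) obtain these ratios online, and Sayag et al. (2006) compute optimal schedules by exponential-time methods.

The hardness results concern computation on data already collected. To our knowledge, earlier work does not determine which ratios are possible for a given cost of collecting the data.

### 1.2 Our Contributions

Let $\Lambda$ be the ratio of the deadline to the shortest possible runtime, and put
$$\rho_L=1-(1-1/L)^L,\qquad c_L=-L\ln(1-1/L).$$
We give a procedure that attains ratio $\rho_L$ in solver time $O(n\theta\Lambda^{1/L}\log n)$ (Theorem 3.4). When $n\ge\Lambda^3$, we prove that no procedure beats $\rho_L$ in solver time $n\theta\Lambda^\eta$ for any $\eta<1/(L-1)$ (Theorem 4.1). The two results meet at every exponent. For capped mean runtime, the same methods place the best ratio between $4/c_L$ and $\coth(c_L/4)$ (Theorem 5.1). All ratios allow an arbitrarily small slack, defined in Sections 2 and 5.

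| Exponent | Best ratio, deadline | Best ratio, capped mean runtime |
|---|---|---|
| $\eta\ge1$ | $1$ | $1$ |
| $1/2\le\eta<1$ | $3/4$ | in $[2.885,\ 3]$ |
| $1/3\le\eta<1/2$ | $19/27$ | in $[3.288,\ 3.390]$ |
| $1/4\le\eta<1/3$ | $175/256$ | in $[3.476,\ 3.572]$ |
| $1/5\le\eta<1/4$ | $2101/3125$ | in $[3.585,\ 3.678]$ |

The first row corresponds to running every configuration to the deadline on $O(\Lambda\log n)$ inputs. In the worst case, saving any power of $\Lambda$ over this approach forfeits a quarter of the solvable inputs. Once that loss is accepted, a saving of $\sqrt\Lambda$ is free.

Our procedure searches the recorded runtimes exhaustively and is not computationally efficient. This is to be expected, since $\rho_L>1-1/e$.

### 1.3 Other Related Work

Weisz et al. (2018, 2019) give further guarantees for selecting one configuration. Graham et al. (2023) introduce guarantees for utility objectives. Chawla et al. (2020) learn search orders from fully observed samples, and Indyk et al. (2018) study set cover with unit-cost queries.

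Several of our ingredients are known. The rounding inequality behind $\rho_L$ is that of Goemans and Williamson (1994), and we optimize by the method of Frank and Wolfe (1956). Balancing many short runs against a few long ones goes back to Luby et al. (1993). Hidden partitions underlie the lower bounds of Feige (1998) and of Mirrokni et al. (2008), where $\rho_L$ arises for auctions with $L$ bidders. The weights in Section 5 follow Feige et al. (2004). What is new here is that the training budget determines $L$, together with a construction that hides a partition across time scales.

## 2 Model

We use the model of Kleinberg et al. (2019). There are $n\ge2$ configurations and a distribution $\Gamma$ over inputs. Any random seed is part of the input. Configuration $i$ solves input $j$ in time $R(i,j)\in[\kappa_0,\infty]$. The deadline is $\theta\ge\kappa_0$, and $\Lambda=\theta/\kappa_0$.

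A *procedure* may draw inputs and adaptively run, pause and resume configurations on them. It observes only whether and when runs finish. Its *solver time* is the total duration of its runs.

A *schedule* $\sigma$ is a family of continuous nondecreasing functions $x_i(\tau)\ge0$ with $\sum_i x_i(\tau)\le\tau$. Here $x_i(\tau)$ is the time given to configuration $i$ by time $\tau$. The runtime of $\sigma$ is
$$T(\sigma,j)=\inf\{\tau: x_i(\tau)\ge R(i,j)\text{ for some }i\}.$$
Until an input is solved, there is nothing to observe except that it is unsolved. Hence every black-box policy for solving one input is a mixture of schedules.

A *utility* is a nonincreasing function $u$ with values in $[0,1]$ that is constant on $(-\infty,0]$ and zero on $(\theta,\infty]$. Let $\mathrm{OPT}=\sup_\sigma \mathbb E_j\,u(T(\sigma,j))$. The *deadline objective* is $u(t)=\mathbf 1\{t\le\theta\}$. The procedure knows $n,\theta,\kappa_0$ and $u$.

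**Definition 2.1.** A procedure has *ratio $\rho$ with slack $\epsilon$* if on every instance its output $\sigma$ satisfies
$$\mathbb E\,u\big(T(\sigma,j)-\epsilon\theta\big)\ge\rho\cdot\mathrm{OPT}-\epsilon .$$
The expectation is over the procedure and a fresh input. The ratio $\rho$ is *attainable at exponent $\eta$* if, for every $\epsilon>0$, some procedure achieves it with slack $\epsilon$ in solver time $O(n\theta\Lambda^\eta\log n)$, for all $n$ and $\Lambda$.

## 3 Scale-by-Scale Configuration

We divide run lengths into $L$ bands. Within one band we can afford enough data to optimize almost exactly. The bands are coordinated through weights on inputs, which record where the other bands are failing.

### 3.1 Description of the algorithm

Rescale time so that $\theta=1$, and fix $L\ge1$ and $\epsilon\in(0,1)$. Let $s_\ell=\min\{n,\Lambda\}^{\ell/L}$ for $0\le\ell\le L$, and let $K=\lceil L/\epsilon\rceil$. Divide time into $K+L$ slots of length $1/K$.

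A *timetable* assigns a band $\ell\in[L]$ to each slot. Given a timetable, an *$\ell$-part* is a schedule that

- works only during the slots of band $\ell$,
- uses at most $s_\ell$ configurations, and
- gives each of them total time at most $1/s_{\ell-1}$.

One part from each band together form a schedule.

Write $\chi_k(S,j)=\mathbf 1\{T(S,j)\le k/K\}$. Put $u_k=u((k-L)/K)$ and $\Delta_k=u_k-u_{k+1}$. Then $u_{K+L+1}=0$ and $\sum_{k=1}^{K+L}\Delta_k\le1$. Given a list $\mathcal S_\ell$ of $\ell$-parts for each band, define
$$H_k(j)=\sum_{\ell=1}^L\frac1{|\mathcal S_\ell|}\sum_{S\in\mathcal S_\ell}\chi_k(S,j),\qquad W=\mathbb E_j\sum_k\Delta_k\min\{1,H_k(j)\}.$$
Empty lists contribute zero. The value $W$ is optimistic, because it treats the bands as if they overlapped as little as possible.

Let $\phi(0)=0$, and let $\phi'$ equal $1$ on $[0,1-\epsilon]$, fall linearly to $0$ at $1$, and vanish afterwards. Then $\phi$ is concave, $\phi'$ is $(1/\epsilon)$-Lipschitz, and $0\le\min\{1,x\}-\phi(x)\le\epsilon$. The constants $t_0$ and $C$ below depend only on $L$ and $\epsilon$.

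**Algorithm 1.**

1. For each timetable, start with empty lists and perform $t_0$ rounds. In a round, do the following for each band $\ell$, using the lists as they stood when the round began.
   - Draw $\lceil Cs_\ell\ln n\rceil$ fresh inputs.
   - Run every listed part on them, which determines $H_k(j)$.
   - Run every configuration on them with cap $1/s_{\ell-1}$, which determines $\chi_k(S,j)$ for every $\ell$-part $S$.
   - Append to $\mathcal S_\ell$ an $\ell$-part maximizing the sample mean of $\sum_k\Delta_k\phi'(H_k(j))\chi_k(S,j)$.
2. Estimate $W$ for each timetable on $C$ fresh inputs. Keep the timetable with the largest estimate, together with its lists.
3. Draw one part uniformly from each list, independently, and return their union.

### 3.2 Justification of the relaxation

**Lemma 3.1.** For every schedule $\sigma$ there are a timetable and lists of length one with $W\ge\mathbb E_j\,u(T(\sigma,j))$.

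*Proof.* Stop $\sigma$ at time $1$. Discard the configurations with $x_i(1)<\kappa_0$, which solve nothing. At most $\min\{n,\Lambda\}=s_L$ remain. Put $i$ in the first band $\ell<L$ with $x_i(1)>1/s_\ell$, or in band $L$ if there is none. Band $\ell$ then has at most $s_\ell$ configurations, each receiving at most $1/s_{\ell-1}$.

Let $a_\ell(\tau)$ be the time given to band $\ell$ by time $\tau$. Cut each band's work into consecutive chunks of length $1/K$. Assign the chunks to slots in the order in which $\sigma$ begins them. The work done by time $\tau\le1$ lies in the first $\sum_\ell\lceil Ka_\ell(\tau)\rceil\le K\tau+L$ slots. So an input solved at time $\tau$ has $H_k(j)\ge1$ from some $k\le K\tau+L$ onward, and it contributes at least $u_k\ge u(\tau)$. ∎

For each input $j$, let $Y_j$ be a random variable supported on the slot endpoints and $\infty$, with $\Pr[Y_j\le k/K]=\min\{1,H_k(j)\}$. Thus $W=\mathbb E\,u(Y_j-L/K)$.

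**Lemma 3.2.** Given the lists, the schedule drawn in Step 3 satisfies $\Pr[T(\sigma,j)\le\tau]\ge\rho_L\Pr[Y_j\le\tau]$ for every $j$ and $\tau$.

*Proof.* It suffices to take $\tau=k/K$. Let $y=\min\{1,H_k(j)\}$. The $L$ parts solve $j$ independently, with probabilities summing to $H_k(j)$. By the AM–GM inequality, some part succeeds with probability at least $1-(1-y/L)^L$. This function is concave on $[0,1]$, with endpoint values $0$ and $\rho_L$, so it is at least $\rho_Ly$. ∎

### 3.3 Performance and running time

**Lemma 3.3.** For suitable $t_0$ and $C$, the lists kept in Step 2 satisfy $\mathbb E\,W\ge\mathrm{OPT}-4\epsilon$.

*Proof.* We first bound the sampling error. For fixed $k$, the set $\{j:\chi_k(S,j)=1\}$ is a union of at most $s_\ell$ sets of the form $\{j:R(i,j)\le x\}$. On $m$ inputs there are therefore at most $(n(m+1))^{s_\ell}$ possible patterns.

The weights $\phi'(H_k(j))\in[0,1]$ are fixed functions before the sample is drawn. By symmetrization and Massart's finite class lemma, the expected largest error of the sample mean, over all $\ell$-parts, is
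$$O\Big(\sqrt{s_\ell\ln(n(m+1))/m}\Big).$$
Since $s_\ell\le n$ and $m=\lceil Cs_\ell\ln n\rceil$, this is $O(\sqrt{\ln C/C})$. For large $C$, each appended part thus maximizes the true mean to within $\epsilon/L$ in expectation.

Fix a schedule $\sigma^*$. Consider the timetable supplied by Lemma 3.1, and let $H^*$ be the function given by its lists. Define $V(H)=\mathbb E_j\sum_k\Delta_k\phi(H_k(j))$.

Round $t$ replaces $H$ by $H+(\hat H-H)/t$, where $\hat H$ is the sum of the indicators of the new parts. Write $\langle\nabla V,F\rangle=\mathbb E_j\sum_k\Delta_k\phi'(H_k(j))F_k(j)$. Conditionally on the past, concavity and the sampling bound give
$$V(H^*)-V(H)\le\langle\nabla V,H^*-H\rangle\le\mathbb E\langle\nabla V,\hat H-H\rangle+\epsilon .$$
Since $|\hat H-H|\le L$, smoothness gives
$$V\big(H+(\hat H-H)/t\big)\ge V(H)+\frac1t\langle\nabla V,\hat H-H\rangle-\frac{L^2}{2\epsilon t^2}.$$
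Let $\gamma_t$ be the expectation of $V(H^*)-V(H)$ after round $t$. The two displays yield $t\gamma_t\le(t-1)\gamma_{t-1}+\epsilon+L^2/(2\epsilon t)$. Hence
$$\gamma_{t_0}\le\epsilon+\frac{L^2(1+\ln t_0)}{2\epsilon t_0}\le2\epsilon$$
for large $t_0$. The lists of this timetable therefore satisfy $\mathbb E\,W\ge\mathbb E_j\,u(T(\sigma^*,j))-3\epsilon$.

There are only $L^{K+L}$ timetables, so for large $C$ Step 2 loses at most $\epsilon$ in expectation. Take the supremum over $\sigma^*$. ∎

**Theorem 3.4.** For every utility, integer $L\ge1$ and $\epsilon>0$, there is a procedure with ratio $\rho_L$, slack $\epsilon$, and solver time
$$O\big(n\theta\min\{n,\Lambda\}^{1/L}\log n\big).$$
The constant depends only on $L$ and $\epsilon$.

*Proof.* We have $L/K\le\epsilon$, and $u$ is nonnegative and nonincreasing. Lemmas 3.2 and 3.3 therefore give
$$\mathbb E\,u(T(\sigma,j)-\epsilon)\ge\rho_L\,\mathbb E\,W\ge\rho_L\mathrm{OPT}-4\epsilon .$$
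Replace $\epsilon$ by $\epsilon/4$.

The numbers of timetables, rounds and bands are constant. For band $\ell$, running all configurations costs $O(s_\ell\log n)\cdot n/s_{\ell-1}=O(ns_1\log n)$. Running the listed parts costs $O(s_\ell\log n)=O(n\log n)$. Step 2 costs $O(1)$. ∎

For an anytime version, run the procedure with $L=L_0,L_0-1,\dots,1$ in turn, allotting each stage its worst-case time. Each guarantee is then reached within a constant factor of its own time bound.

## 4 A Matching Lower Bound

Throughout this section, $o(1)$ refers to $\Lambda\to\infty$, uniformly over $n\ge\Lambda^3$ and over algorithms.

**Theorem 4.1.** Fix $L\ge2$, $0\le\eta<1/(L-1)$ and $s\ge1$, and let $n\ge\Lambda^3$. For every procedure with solver time at most $n\theta\Lambda^\eta$, there is an instance on which some schedule meets the deadline with probability $1-o(1)$, while the procedure's output satisfies
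$$\Pr[T(\sigma,j)\le s\theta]\le1-(1-1/L)^{sL}+o(1).$$

The instance has $L$ groups of configurations at different time scales. Each group, viewed alone, is pure noise. A hidden subset of each group solves about a $1/L$ fraction of the inputs, and these fractions are disjoint. To detect the disjointness, a procedure would have to run the slower hidden configurations on more inputs than it can afford.

### 4.1 The construction

We describe one *gadget*. Theorem 4.1 uses $G=1$ gadget, and Section 5 uses a larger constant $G$. Choose $\xi>0$ with $(L-1)(\eta+2\xi)<1$, and set
$$k_\ell=\big\lceil\Lambda^{(\ell-1)(\eta+2\xi)}\big\rceil,\quad m_\ell=\big\lceil k_\ell\Lambda^{\eta+\xi}\big\rceil,\quad D_\ell=\Big\lfloor\frac n{GLk_\ell}\Big\rfloor,\quad\nu=\frac1{\ln\Lambda},\quad h=\lceil1/\xi\rceil.$$
Then $k_1=1$, $k_L\le\Lambda^{1-\Omega(1)}$ and $m_{\ell-1}/k_\ell=O(\Lambda^{-\xi})$. Define $p_\ell$ by
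$$(1-\nu)(1-p_\ell)^{k_\ell}=1-1/L.$$
For large $\Lambda$ we have $0<p_\ell\le1/k_\ell$.

Group $\ell$ consists of $k_\ell$ *bins* of $D_\ell$ configurations each. On each input, each of them has a *success bit*. It finishes at time $t_\ell=1/(Lk_\ell)$ if the bit is $1$, and never otherwise. Configurations outside all groups never finish. We will take $\theta=G$, so $t_\ell\ge\theta/\Lambda$ for large $\Lambda$. Each input also has an unobserved *noise bit* for each group.

Under the **null law** all bits are independent. Success bits in group $\ell$ have mean $p_\ell$, and noise bits have mean $\nu$. Since $1-p_\ell\ge e^{-c_Lt_\ell}$, any allocation of total time $x$ satisfies
$$\Pr[\text{the input is unsolved}]\ge e^{-c_Lx}.\tag{1}$$

Now choose one *planted* configuration uniformly from each bin, independently. Let $E_\ell(j)$ be the OR of the noise bit and the planted success bits of group $\ell$. Under the null law it has mean $1/L$.

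Under the **planted law**, each input receives a uniform label in $[L]$. Given the label, the groups are independent, and group $\ell$ follows the null law conditioned on $E_\ell(j)=\mathbf 1\{\text{label}=\ell\}$. Each group on its own still has exactly the null law.

Running all planted configurations takes time $\sum_\ell k_\ell t_\ell=1$. Under the planted law this solves the input unless the noise bit of its label's group is $1$, which has probability $L\nu=o(1)$.

A run in group $\ell$ reveals nothing until it has received time $t_\ell$. We may thus regard an algorithm as querying success bits, without repetition, at price $t_\ell$. With solver time $O(n\Lambda^\eta)$ it makes $O(n\Lambda^\eta k_\ell)$ queries to group $\ell$. It queries at most $n^2$ inputs, which we number in order of first query.

### 4.2 Hiding one group

**Lemma 4.2.** Fix $\ell\ge2$ and write $k=k_\ell$, $D=D_\ell$, $p=p_\ell$, $m=m_{\ell-1}$. An algorithm is given the matrix $A$ of all success bits of group $\ell$ on $n^2$ inputs, with one row per configuration. It is not given the planted set $P$ or the noise bits. It adaptively *probes* at most $m$ inputs, learning $E_\ell(j)$ for each. It then outputs numbers $q_i\ge0$ with $\sum_iq_i\le Q$. Then:

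(a) Its view is within total variation distance $o(1)$ of its view when probes are answered by independent Bernoulli$(1/L)$ bits.

(b) With probability $1-o(1)$, $\sum_{i\in P}q_i\le\nu^{-h-1}Q/D$.

*Proof.* Assume without loss of generality that exactly $m$ distinct inputs are probed. Note that $mp=O(\Lambda^{-\xi})$.

*A fixed sequence of probes.* Fix a tuple $J$ of $m$ distinct inputs and a string $b\in\{0,1\}^m$. Let $\pi(b)$ be the probability of $b$ under independent Bernoulli$(1/L)$ bits. A row's *pattern* is its restriction to $J$. Call a pattern *light* if it has at most $h$ ones.

Let $F(y_1,\dots,y_k)$ be the probability, over the noise, of the answers $b$ when the planted patterns are $y_1,\dots,y_k$. Set $F=0$ if some $y_v$ is not light. Replacing a light pattern by zero affects at most $h$ answers, each of which the noise restores with probability $\nu$. Hence
$$F(\dots,y,\dots)\le\nu^{-h}F(\dots,0,\dots).\tag{2}$$

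For $0\le v\le k$, let $Z_v$ be the mean of $F$ under the following independent choices. The patterns $y_1,\dots,y_v$ come from uniform rows of $A$ in their bins. The remaining patterns have fresh Bernoulli$(p)$ entries. Thus $Z_k$ is the probability, given $A$, that the answers are $b$ and all planted patterns are light.

In the experiment defining $Z_0$, the answers have law $\pi$. Given the answers, the inputs are independent and each entry is $1$ with probability at most $Lp$. Therefore
$$Z_0\ge\pi(b)\big(1-k(mLp)^{h+1}\big)=(1-o(1))\pi(b).$$

Next condition on the bins before $v$. Let $g(y)$ be the mean of $F$ in the experiment for $Z_v$ with $y_v$ fixed to $y$. Then $Z_v$ is the average of $g$ over the $D$ independent rows of bin $v$, and its conditional mean is $Z_{v-1}$. Moreover $Z_{v-1}\ge(1-p)^mg(0)\ge g(0)/2$. By (2), $g/Z_{v-1}$ takes values in $[0,2\nu^{-h}]$.

Put $e_v=Z_v/Z_{v-1}-1$, or $0$ if $Z_{v-1}=0$. Hoeffding's lemma gives
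$$\mathbb E[e^{\lambda e_v}\mid\text{earlier bins}]\le\exp\big(\lambda^2\nu^{-2h}/(2D)\big).$$
So, except with probability $2(k+1)\exp(-\nu^{2h+2}D/(2k))$, we have $|\sum_ve_v|\le\nu$ and $|e_v|\le\nu/\sqrt k$ for all $v$. In that case $\ln(Z_k/Z_0)\ge\sum_v(e_v-e_v^2)\ge-\nu-\nu^2$, and hence
$$Z_k\ge(1-o(1))\pi(b).\tag{3}$$

*All sequences at once.* There are at most $(2n^2)^m$ pairs $(J,b)$. Since $m\le k\le\Lambda^{1-\Omega(1)}$ and $n\ge\Lambda^3$,
$$\frac{\nu^{2h+2}D/k}{m\ln n}=\Omega\Big(\frac{\nu^{2h+2}\,n}{k^3\ln n}\Big)\to\infty .$$
With probability $1-o(1)$, therefore, (3) holds for every pair. By a Chernoff bound, with probability $1-o(1)$ every input also has at most $D/(2m)$ ones in each bin. Then for every $J$, at least half the rows of each bin have the zero pattern. Fix a matrix $A$ with both properties, and fix the algorithm's coins.

*Proof of (a).* The answers $b$ determine the probed tuple $J(b)$. The probability of seeing $b$ with all planted patterns light is $Z_k$ for the pair $(J(b),b)$. By (3) this is at least $(1-o(1))\pi(b)$ for every $b$, which proves (a). Summing over $b$ also shows that all planted patterns are light with probability $1-o(1)$.

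*Proof of (b).* Fix $b$ and a bin. Now let $g(y)$ be the mean of $F$ when this bin has pattern $y$ and all other bins use uniform rows of $A$. Half the rows of the bin have the zero pattern, so $Z_k\ge g(0)/2$. For a row $i$ of the bin with pattern $y$, (2) gives
$$\Pr[\text{answers }b,\text{ all light},\ i\in P]=g(y)/D\le2\nu^{-h}Z_k/D.$$
The numbers $q_i$ are determined by $b$, and the values $Z_k$ sum over $b$ to at most $1$. Hence
$$\mathbb E\Big[\mathbf 1\{\text{all light}\}\sum_{i\in P}q_i\Big]\le2\nu^{-h}Q/D.$$
Markov's inequality proves (b). ∎

### 4.3 Hiding all groups

**Lemma 4.3.** For an algorithm with solver time $O(n\Lambda^\eta)$, the transcripts under the null law and under the planted law, averaged over the planted configurations, are within total variation distance $o(1)$.

*Proof.* In *world $\ell$*, groups $1,\dots,\ell$ depend on the label as in the planted law, and later groups are independent null groups. World $1$ is the null law and world $L$ is the planted law.

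We generate a planted group $r$ as follows. For each input, independently of everything else, draw a *candidate vector* for the planted bits and the noise bit from the null law conditioned on $E_r=1$. These bits equal the candidate vector if the label is $r$, and are zero otherwise. A query to a planted configuration is a *hit* if its candidate bit is $1$. Only the answers to hits depend on the label.

We prove two claims about world $\ell$ by induction:

1. The transcript is within $o(1)$ of the null transcript.
2. With probability $1-o(1)$, at most $m_\ell$ inputs receive a hit in groups $1,\dots,\ell$.

In world $1$, the single planted configuration of group $1$ is independent of the transcript. It receives $O(n\Lambda^\eta/D_1)=o(m_1)$ queries in expectation, so both claims hold.

Let $\ell\ge2$. We build a simulator of the kind in Lemma 4.2. It answers queries to group $\ell$ from $A$. For the other groups it generates the planted sets, candidate vectors and independent bits itself. When input $j$ first receives a hit in a group below $\ell$, the simulator probes $j$. If the answer is $1$, it sets the label to $\ell$. Otherwise it draws the label uniformly from $[L]\setminus\{\ell\}$. It aborts if it needs more than $m_{\ell-1}$ probes.

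Until it aborts, the simulator reproduces world $\ell$ when the probes are answered truthfully. It reproduces world $\ell-1$ when they are answered by independent bits. In the latter case it aborts with probability $o(1)$, by induction. Lemma 4.2(a) now gives claim 1. It also shows that in world $\ell$, with probability $1-o(1)$, at most $m_{\ell-1}$ inputs receive a hit in groups below $\ell$.

It remains to count hits in group $\ell$. Apply Lemma 4.2(b), with $q_i$ the number of queries to configuration $i$ and $Q=O(n\Lambda^\eta k_\ell)$. With probability $1-o(1)$, the planted configurations of group $\ell$ receive at most
$$M=O\big(\nu^{-h-1}\Lambda^\eta k_\ell^2\big)$$
queries.

Consider such a query on an input that has had no hit in group $\ell$. Condition on the planted sets, the transcript, and which earlier queries were hits. All that is known about this candidate vector is that certain other planted coordinates are zero. Given those zeros, the event $E_\ell=1$ has null probability at least $\nu$, because of the noise bit. The query is therefore a hit with probability at most $p_\ell/\nu$.

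So the first $M$ such queries produce hits on at most
$$Mp_\ell/\nu=O\big(\nu^{-h-2}\Lambda^\eta k_\ell\big)=o(m_\ell)$$
inputs in expectation. Since also $m_{\ell-1}=o(m_\ell)$, Markov's inequality gives claim 2. ∎

*Proof of Theorem 4.1.* Take one gadget and $\theta=1$. Extend the procedure so that it runs its output on one fresh input for time $s$. By (1), under the null law this run succeeds with probability at most $1-e^{-c_Ls}$. By Lemma 4.3, the same bound holds up to $o(1)$ on average over the planted configurations, and hence for some choice of them. For every choice, the planted configurations meet the deadline with probability $1-o(1)$. ∎

**Corollary 4.4 (staircase law).** For the deadline objective and every $\eta>0$, the largest ratio attainable at exponent $\eta$ is $\rho_{\lceil1/\eta\rceil}$.

*Proof.* Let $L=\lceil1/\eta\rceil$. Theorem 3.4 attains $\rho_L$. No ratio above $1$ is attainable, so assume $L\ge2$.

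Take $n=\lceil\Lambda^3\rceil$ and $\eta<\eta'<1/(L-1)$. For large $\Lambda$, solver time $O(n\theta\Lambda^\eta\log n)$ is at most $n\theta\Lambda^{\eta'}$. By Theorem 4.1 with $s=1+\epsilon$, an attainable ratio $\rho$ satisfies $\rho-\epsilon\le1-e^{-c_L(1+\epsilon)}$. Let $\epsilon\to0$. ∎

## 5 Extension: Mean Runtime

Let $R_\theta(\sigma)=\mathbb E_j\min\{T(\sigma,j),\theta\}$ and $R^*=\inf_\sigma R_\theta(\sigma)$.

**Theorem 5.1.**

(a) For every $L\ge1$ and $\epsilon>0$, solver time $O(n\theta\Lambda^{1/L}\log n)$ suffices to return a schedule with
$$\mathbb E\,R_\theta(\sigma)\le\coth(c_L/4)\,R^*+\epsilon\theta.$$
For $L=1$ the factor is $1$.

(b) Let $L\ge2$, $0\le\eta<1/(L-1)$ and $\alpha<4/c_L$. There is an $\epsilon>0$ such that, for all large $\Lambda$ and $n\ge\Lambda^3$, every procedure with solver time at most $n\theta\Lambda^\eta$ has $\mathbb E\,R_\theta(\sigma)>\alpha R^*+\epsilon\theta$ on some instance.

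For $L\ge2$ the two factors differ by $x\coth x$ with $x=c_L/4$. This is largest at $L=2$, where it is less than $1.04$.

*Proof of (a).* Let $\theta=1$. Run Steps 1 and 2 of Algorithm 1 with $u(t)=\max\{0,1-t\}$ for $t\ge0$. This utility is 1-Lipschitz, so Lemma 3.3 gives $\mathbb E\min\{Y_j,1\}\le R^*+5\epsilon$. For $L=1$, Lemma 3.2 finishes the proof.

For $L\ge2$, put $z=e^{-c_L/2}$, so that $\rho_L=1-z^2$. Draw independent schedules $\sigma_1,\sigma_2,\dots$ as in Step 3. Run them in parallel, giving $\sigma_r$ the share $\lambda_r=(1-z)z^{r-1}$ of the processor. Let $N$ be an independent variable with $\Pr[N=r]=\rho_Lz^{2(r-1)}$. For each input,
$$\Pr[T>t]\le\prod_r\big(1-\rho_L\Pr[Y_j\le\lambda_rt]\big)\le\mathbb E\prod_r\big(1-\rho_L\mathbf 1\{Y_j\le\lambda_rt\}\big)=\Pr[Y_j/\lambda_N>t].$$
The first inequality is Lemma 3.2. The second is Chebyshev's association inequality, since every factor is a nonnegative nondecreasing function of $Y_j$.

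Therefore $\mathbb E\min\{T,1\}\le\mathbb E[1/\lambda_N]\cdot\mathbb E\min\{Y_j,1\}$, and
$$\mathbb E[1/\lambda_N]=\frac{1+z}{1-z}=\coth(c_L/4).$$
Keeping only the first $r_0$ schedules adds at most $z^{2r_0}$. Choose $r_0$ large and rescale $\epsilon$. ∎

*Proof of (b).* Use $G$ gadgets and $\theta=G$. An input belongs to gadget $g$ with probability $g^{-2}/\zeta$, where $\zeta=\sum_{g\le G}g^{-2}$. Only that gadget's configurations can solve it. Under the planted law, running the planted configurations gadget by gadget gives
$$R^*\le\frac1\zeta\sum_{g\le G}\frac1g+GL\nu\le\frac{1+\ln G}\zeta+o(1).$$

Now fix any schedule under the null law. Consider a time $\tau$ with $y=c_L\tau\in[2,G]$. By (1),
$$\zeta\Pr[T>\tau]\ge\sum_gg^{-2}e^{-y_g}$$
for some $y_g\ge0$ with $\sum_gy_g\le y$.

Let $r=\lceil y/2\rceil$. Minimizing over $y_g$ shows that $g^{-2}e^{-y_g}+y_g/r^2$ is at least $(1+2\ln(r/g))/r^2$ when $g\le r$, and at least $g^{-2}$ when $g>r$. Sum over $g$, using $r!\le e\,r^{r+1/2}e^{-r}$ and $y\le2r$:
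$$\zeta\Pr[T>\tau]\ge\frac{3r-2-\ln r}{r^2}+\frac1{r+1}-\frac1G-\frac2r\ge\frac4{y+4}-\frac{2+\ln r}{r^2}-\frac1G .$$
Since $c_L\ge1$, these times $\tau$ lie in $[0,G]$. Integrating gives
$$R_\theta(\sigma)\ge\frac{4\ln G-O(1)}{c_L\zeta},$$
where the $O(1)$ is an absolute constant.

Extend the procedure so that it runs its output on one fresh input for time $G$. Switch the gadgets from null to planted one at a time. Lemma 4.3 applies to each switch, because the other gadgets can be simulated at no cost. The lower bound on $\mathbb E\,R_\theta(\sigma)$ thus holds up to $o(1)$ on some planted instance. Since $\alpha<4/c_L$, it suffices to choose $G$ large and then $\epsilon$ small. ∎

## 6 Conclusion

For schedules under a deadline, the worst-case value of solver time rises in steps. A budget of roughly $\theta\Lambda^{1/L}$ per configuration lets a procedure optimize within each of $L$ bands of run lengths. In the worst case it cannot learn how the bands fit together, and the resulting ratio is exactly $1-(1-1/L)^L$.

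Three questions remain open. For mean runtime, our bounds establish jumps at $\eta=1,\frac12,\frac13,\frac14$ but do not give the exact ratios. The lower bound assumes $n\ge\Lambda^3$, and better ratios may be possible with fewer configurations. Finally, enumerating timetables makes the constant in Theorem 3.4 exponential in $1/\epsilon$, which a practical version would have to avoid.

## References

- S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, R. Zhang. Pandora's box with correlations: Learning and approximation. *FOCS*, 2020.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- M. Goemans, D. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, 1994.
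- D. Graham, K. Leyton-Brown, T. Roughgarden. Utilitarian algorithm configuration. *NeurIPS*, 2023.
- P. Indyk, S. Mahabadi, R. Rubinfeld, A. Vakilian, A. Yodpinyanee. Set cover in sub-linear time. *SODA*, 2018.
- S. Khuller, A. Moss, J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 1999.
- R. Kleinberg, K. Leyton-Brown, B. Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. *IJCAI*, 2017.
- R. Kleinberg, K. Leyton-Brown, B. Lucier, D. Graham. Procrastinating with confidence: Near-optimal, anytime, adaptive algorithm configuration. *NeurIPS*, 2019.
- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.
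- T. Sayag, S. Fine, Y. Mansour. Combining multiple heuristics. *STACS*, 2006.
- M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- M. Streeter, D. Golovin, S. Smith. Combining multiple heuristics online. *AAAI*, 2007.
- G. Weisz, A. György, C. Szepesvári. LeapsAndBounds: A method for approximately optimal algorithm configuration. *ICML*, 2018.
- G. Weisz, A. György, C. Szepesvári. CapsAndRuns: An improved method for approximately optimal algorithm configuration. *ICML*, 2019.
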